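\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mS}{\mathbb{S}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\e}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\inte}{int}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Solutions with distinct populations in a Mean Field Games model
for mixtures of Bernoulli and categorical distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
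Aquilanti, Cacace, Camilli and De Maio introduced a multi-population Mean Field
Games system which fits a mixture of $K$ categorical distributions to a data set,
and proved that it has a solution when the entropy parameter $\e$ is positive.
Their theorem allows all the populations to coincide, in which case no clusters
are produced. We prove the existence of solutions with $K$ distinct populations
of positive weight. For costs consistent with the likelihood, they exist at
$\e=0$ whenever the data contain $K$ distinct points, and for all small $\e$ if
in addition no two points differ in exactly one coordinate. Every component of
the set of maximum likelihood estimators with nonzero Euler characteristic is
approached by such solutions, provided $K$ does not exceed the nonnegative rank
of the data. For quadratic costs they exist for any given $\e>0$ and most
high-dimensional data sets. We also identify the limit $\e\to0$, find the sharp
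value of $\e$ above which all Bernoulli populations coincide, and give a data set
on which the associated algorithm fails to converge.
\end{abstract}

\noindent
{\footnotesize \textbf{AMS-Subject Classification:} 62H30, 49N70, 91C20, 55M20.}

\section{Introduction}

A mixture of $K$ categorical distributions on $\cS^D$, where
$\cS=\{1,\dots,S\}$ and $S\ge2$, is a probability distribution of the form
\begin{equation}\label{eq:mix}
\pi(x)=\sum_{k=1}^K\alpha_k\pi_k(x),\qquad \pi_k(x)=\prod_{d=1}^D\pi_k^d(x^d).
\end{equation}
Each $\pi_k^d$ belongs to the simplex $\mS$ of probability vectors on $\cS$, and
$S=2$ is the Bernoulli case. In cluster analysis the components $\pi_k$ describe
the groups of a sample $x_1,\dots,x_N$. They are commonly estimated with the
Expectation-Maximization (EM) algorithm \cite{DLR}. The fixed points of EM for
this model, which often lie on the boundary of the parameter space, are studied
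in \cite{KRS,Aetal}. Degenerate fits with a single cluster are studied in
\cite{ZPT}.

The theory of Mean Field Games (MFG) \cite{LL,HMC} was applied to mixtures by
Aquilanti, Cacace, Camilli and De Maio, first for continuous data \cite{ACCD0}
and then, using the finite state games of \cite{GMS}, for the model
\eqref{eq:mix} \cite{ACCD}. Let $\nu=\frac1N\sum_n\delta_{x_n}$ be the empirical
distribution, $\mX$ its support and $M=|\mX|$. Set
\begin{equation}\label{eq:resp}
\gamma_k(x)=\frac{\alpha_k\pi_k(x)}{\pi(x)},\quad
\beta_k=\sum_{x\in\mX}\nu(x)\gamma_k(x),\quad
\theta_k^d(i)=\frac1{\beta_k}\sum_{x\in\mX:\,x^d=i}\nu(x)\gamma_k(x).
\end{equation}
The system of \cite{ACCD} is, for all $k,d,i$,
\begin{equation}\label{eq:MFG}
\left\{
\begin{array}{l}
\displaystyle V_k^d(i)+\lambda_k^d=\min_{P_i\in\mS}\sum_{j}P_{ij}
\big(c(P_{ij})+\e\log P_{ij}+F(i,\theta_k^d)+V_k^d(j)\big),\\[10pt]
\displaystyle \pi_k^d(i)=\sum_jP^{k,d}_{ji}\,\pi_k^d(j),\qquad
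\pi_k^d\in\mS,\qquad \sum_jV_k^d(j)=0,\\[10pt]
\alpha_k=\beta_k,
\end{array}\right.
\end{equation}
where the rows of $P^{k,d}$ attain the minima in the first line. As in
\cite{ACCD}, we always assume that $c\in C^1([0,1])$, that $pc(p)$ is convex and
that each $F(i,\cdot)$ is continuous on $\mS$.

The main result of \cite{ACCD}, Theorem 4.2 there, states that \eqref{eq:MFG} has
a solution for every $\e>0$. It leaves three questions open. First, the system
always has \emph{collapsed} solutions, with $\pi_1=\dots=\pi_K$, which give the
same responsibilities to every data point. The theorem does not say whether there
is any other solution. Second, it does not cover $\e=0$, and the limit $\e\to0$ is
left uncharacterized in \cite[Remark 4.3]{ACCD} because $\pi$ might vanish on the
data. Third, the convergence of the algorithm of \cite[Section 5]{ACCD} is not
proved. We know of no later work on these questions. The contraction and
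vanishing entropy results for regularized games in \cite{CK,AB,BWYZ} concern
other models.

In this paper we study \emph{proper} solutions, whose $K$ components are pairwise
distinct and have positive weights. Our main result, Theorem \ref{thm:main},
applies to all costs for which \eqref{eq:MFG} reduces at $\e=0$ to the EM
equations. It gives a proper solution
\begin{itemize}
\item at $\e=0$, for every data set and every $K\le M$;
\item for all small $\e$ and every $K\le M$, if distinct data points differ in at
least two coordinates;
\item for all small $\e$, near any component of the set of maximum likelihood
estimators with nonzero Euler characteristic, if $K$ does not exceed the
nonnegative rank of $\nu$ (for $K=2$ and $D\ge2$ this covers almost every $\nu$);
\item for any given $\e>0$, every $K\le N$ and all but an exponentially small
fraction of the data sets with $D\ge C\log(2N)$, if the costs are quadratic.
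\end{itemize}
Theorem \ref{thm:limit} answers the second question by a lower bound on $\pi$
which is uniform in $\e$ and $K$.

Some restrictions are unavoidable. For quadratic costs and Bernoulli data of
Hamming diameter $\Delta$, all the solutions collapse when $\e\ge(\Delta-1)/2$,
and this value is sharp (Theorem \ref{thm:collapse}). The condition on the Euler
characteristic cannot be dropped either. Theorem \ref{thm:counter} gives a data
set for which all the solutions with small $\e>0$ stay away from the maximum
likelihood. On this data set the algorithm fails to converge from an open set of
initial points, which answers the third question in the negative.

The main difficulty is that for $\e>0$ the entropy acts on the components and not
on the weights. The resulting perturbation of the likelihood equations is not a
gradient, see \eqref{eq:form}. Moreover the maximizers of the likelihood may be
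degenerate or lie on the boundary, so that the implicit function theorem does not
apply. We use the Lefschetz theorem instead. The principle that an attracting set
of equilibria with nonzero Euler characteristic survives perturbations is known
in evolutionary game theory \cite{DR}. We prove the version that we need, and
then find such sets among the proper mixtures.

Section \ref{sec:review} fixes the assumptions and collects some facts on the
likelihood. Section \ref{sec:bernoulli} treats the collapse of Bernoulli
mixtures. Section \ref{sec:categorical} contains the existence theorem and the
limit $\e\to0$, and Section \ref{sec:algorithm} the counterexample. The equations
for a single population are solved in Appendix \ref{sec:appendix}.

\section{A short review of the Mean Field Games model and of the likelihood
problem}\label{sec:review}

Unless a sample is mentioned, $\nu$ may be any probability distribution on
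$\cS^D$. Let $\cD$ be the compact convex polytope of the parameters
$z=(\alpha_k,\pi_k^d)_{k,d}$ in \eqref{eq:mix}. Neighbourhoods and interiors of
subsets of $\cD$ are relative to $\cD$. The quantities \eqref{eq:resp} are defined
on the open set
\[
\cU=\{z\in\cD:\ \pi>0\text{ on }\mX,\ \beta_k>0\text{ for all }k\},
\]
which depends on $\nu$ only through $\mX$. A solution of \eqref{eq:MFG} is
understood to lie in $\cU$. We write $|\cdot|$ for the Euclidean norm and $T_i$
for the vertices of $\mS$.

\subsection*{The MFG system}
For $\e\ge0$ and $\theta\in\mS$, let $B_\e(\theta)$ be the set of minimizers over
$p\in\mS$ of
\[
J_\e(p,\theta)=\sum_jp(j)\big(c(p(j))+\e\log p(j)+F(j,\theta)\big).
\]
By Lemma \ref{lem:single}, $V_k^d$ and $\lambda_k^d$ are continuous functions of
$(\e,\theta_k^d)$, and \eqref{eq:MFG} is equivalent to
\begin{equation}\label{eq:reduced}
z\in\cU,\qquad \alpha_k=\beta_k,\qquad \pi_k^d\in B_\e(\theta_k^d)
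\quad\text{for all }k,d.
\end{equation}
We therefore call $z$ itself a solution. As in \cite[Remark 4.1]{ACCD0}, at a
solution the weight cancels from the definition of $\theta_k^d$:
\begin{equation}\label{eq:theta}
\theta_k^d(i)=\sum_{x\in\mX:\,x^d=i}\nu(x)\frac{\pi_k(x)}{\pi(x)}.
\end{equation}
For $\e>0$ the set $B_\e(\theta)$ is a single vector $R_\e(\theta)$ with positive
entries. The solutions are then the fixed points of the continuous map
\[
\Psi_\e:\cU\to\cD,\qquad \Psi_\e(z)=\big(\beta_k,R_\e(\theta_k^d)\big)_{k,d}.
\]

\begin{definition}
A point $z\in\cU$ is proper if $\pi_1,\dots,\pi_K$ are pairwise distinct, and
collapsed if they are all equal.
\end{definition}

At a collapsed point $\gamma_k\equiv\alpha_k$, and $\theta_k^d$ is the $d$-th
marginal $\nu^d$ of $\nu$. Hence, for $\e>0$, the collapsed solutions are given by
\begin{equation}\label{eq:collapsed}
\pi_k^d=R_\e(\nu^d),\qquad \alpha\text{ any positive probability vector}.
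\end{equation}
If $F$ does not depend on $\theta$ there are no others, so the costs must be tied
to the data. We use two assumptions, the second of which implies the first.
\begin{itemize}
\item[(H1)] If $p\in B_0(\theta)$ and $\theta(i)>0$, then $p(i)>0$.
\item[(H2)] $B_0(\theta)=\{\theta\}$ for all $\theta\in\mS$.
\end{itemize}
Assumption (H2) holds whenever $g(p)=pc(p)$ is strictly convex and
$F(i,\theta)+g'(\theta(i))$ does not depend on $i$. The main example is given by
the \emph{quadratic costs}
\begin{equation}\label{eq:quadratic}
c(p)=-\tfrac12(1-p),\qquad F(i,\theta)=\tfrac12|\theta-T_i|^2,
\end{equation}
which for $S=2$ are those of \cite[Section 3]{ACCD}. For these costs and $\e>0$,
Lemma \ref{lem:quadratic} shows that $p=R_\e(\theta)$ if and only if
\begin{equation}\label{eq:response}
\theta=p+\e\,u(p),\qquad u_i(p)=\log p(i)-\frac1S\sum_j\log p(j).
\end{equation}

\subsection*{The likelihood and the EM map}
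Let $\cL(z)=\sum_{x\in\mX}\nu(x)\log\pi(x)$, a continuous function from $\cD$ to
$[-\infty,0]$, and let $\Psi_0(z)=(\beta_k,\theta_k^d)_{k,d}$ be the EM map. Under
(H2) its fixed points are the solutions with $\e=0$. The nonnegative rank
$\rk(\nu)$ is the least number of product distributions of which $\nu$ is a
mixture. Clearly $\rk(\nu)\le M$.

We recall that a semialgebraic set is a finite union of connected smooth
semialgebraic manifolds, and that its connected components are semialgebraic. If
it is compact, it can be triangulated \cite[Chapters 2 and 9]{BCR}, and so it is a
retract of a neighbourhood \cite[Appendix]{Hat}.

The next lemma is essentially classical. Part (a) is the monotonicity of EM
\cite{DLR}, and (c) uses the directional derivative argument of \cite{Lin}.

\begin{lemma}\label{lem:EM}
\begin{itemize}
\item[(a)] For $z\in\cU$ we have $\cL(\Psi_0(z))\ge\cL(z)$, with equality only if
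$\Psi_0(z)=z$.
\item[(b)] Every local maximizer of $\cL$ in $\cU$ is fixed by $\Psi_0$. The set of
fixed points is a finite union of semialgebraic sets, on each of which $\cL$ is
constant.
\item[(c)] If $K\le\rk(\nu)$, every global maximizer of $\cL$ on $\cD$ belongs to
$\cU$ and is proper.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Jensen's inequality with the weights $\gamma_k(x)$ gives
\[
\cL(\Psi_0(z))-\cL(z)\ge\sum_k\beta_k\log\frac{\beta_k}{\alpha_k}
+\sum_{k,d}\beta_k\sum_i\theta_k^d(i)\log\frac{\theta_k^d(i)}{\pi_k^d(i)}.
\]
The right-hand side is a positive combination of relative entropies.

(b) On $\cU$ we have
\begin{equation}\label{eq:gradient}
\frac{\partial\cL}{\partial\alpha_k}=\frac{\beta_k}{\alpha_k},\qquad
\frac{\partial\cL}{\partial\pi_k^d(i)}=\beta_k\frac{\theta_k^d(i)}{\pi_k^d(i)}
\quad\text{if }\pi_k^d(i)>0,
\end{equation}
while $\theta_k^d(i)=0$ if $\pi_k^d(i)=0$. Thus $z$ is fixed if and only if it is a
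critical point of the restriction of $\cL$ to the open face of $\cD$ containing
$z$. This proves the first claim. Since $\Psi_0$ is rational, the fixed points in
each open face form finitely many connected semialgebraic manifolds, and the
differential of $\cL$ vanishes along them.

(c) Suppose that a maximizer has a zero weight or two equal components. Then $\pi$
is a mixture of $K-1$ products, so $(1-t)\pi+t\delta_x$ is a competitor for every
$x\in\mX$. Differentiating at $t=0$ gives $\nu(x)\le\pi(x)$. Hence $\pi=\nu$ and
$\rk(\nu)<K$, a contradiction. Finally $\pi_k(\mX)>0$, since otherwise setting
$\alpha_k=0$ and renormalizing would increase $\cL$. Thus $\beta_k>0$.
\end{proof}

\section{Collapse of the populations in Bernoulli mixture models}
\label{sec:bernoulli}

In this section the costs are quadratic, and $\Delta$ is the largest number of
coordinates in which two points of $\mX$ differ. We show that for large $\e$ the
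solutions provided by \cite[Theorem 4.2]{ACCD} are necessarily those in
\eqref{eq:collapsed}. The phenomenon is analogous to the critical temperature of
deterministic annealing \cite{RGF}.

\begin{theorem}\label{thm:collapse}
Let $S=2$ and $\e>0$.
\begin{itemize}
\item[(i)] If $\e\ge(\Delta-1)/2$, then for every $K$ all the solutions of
\eqref{eq:MFG} are collapsed. In particular, the solution is unique up to the
choice of the weights.
\item[(ii)] If $\e<(\Delta-1)/2$ and $\nu$ is uniform on two points, then
\eqref{eq:MFG} has a proper solution with $K=2$.
\end{itemize}
\end{theorem}

\begin{proof}
Label the states $0,1$ and identify a probability vector with its mass at $1$. Put
$\logit\mu=\log\frac{\mu}{1-\mu}$ and $\sigma=\logit^{-1}$. By
\eqref{eq:response}, $\mu=R_\e(\theta)$ means that $\theta=\sigma(w)+\e w/2$ with
$w=\logit\mu$. For $w\ne0$ we have $|\theta-\frac12|>|\mu-\frac12|$. Therefore, as
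long as $0<\theta<1$,
\begin{equation}\label{eq:expansion}
\frac{d}{dw}\logit\theta=\frac{\mu(1-\mu)+\e/2}{\theta(1-\theta)}>1+2\e
\qquad(w\ne0).
\end{equation}

(i) Take a solution and two indices $k,l$, and put $w_k^d=\logit\pi_k^d$. Suppose
that $a=\max_d|w_k^d-w_l^d|$ is positive, and let $d$ attain the maximum. Then
$\theta_k^d\ne\theta_l^d$, so $x^d$ is not constant on $\mX$, and both numbers lie
in $(0,1)$. The oscillation of $\log(\pi_k/\pi_l)$ on $\mX$ is at most $\Delta a$.
By \eqref{eq:theta}, both $\theta_k^d/\theta_l^d$ and
$(1-\theta_k^d)/(1-\theta_l^d)$ are weighted averages of values of $\pi_k/\pi_l$
on $\mX$. Together with \eqref{eq:expansion}, this gives
\[
(1+2\e)a<|\logit\theta_k^d-\logit\theta_l^d|\le\Delta a,
\]
contrary to the assumption.

(ii) After relabelling, the two points $x,y$ satisfy $x^d=1$ and $y^d=0$ for
$d\le\Delta$, and agree elsewhere. Take $\alpha_1=\alpha_2=\frac12$. Take
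$\pi_1^d=\sigma(w)$ and $\pi_2^d=\sigma(-w)$ for $d\le\Delta$, and
$\pi_1^d=\pi_2^d=R_\e(\nu^d)$ for $d>\Delta$. Then
$\gamma_1(x)=\gamma_2(y)=\sigma(\Delta w)$ and $\beta_1=\beta_2=\frac12$, so
\eqref{eq:reduced} reduces to
\[
\sigma(\Delta w)-\sigma(w)-\e w/2=0.
\]
The left-hand side vanishes at $0$, has derivative $(\Delta-1-2\e)/4>0$ there, and
tends to $-\infty$ as $w\to+\infty$. Hence it has a positive zero.
\end{proof}

\begin{remark}
For arbitrary $S$, all the solutions with $\e>0$ are collapsed if
$\e\ge\Delta/2$. Indeed, suppose that $v=(u(\pi_k^d)-u(\pi_l^d))_d$ is not zero.
Put $g(x)=\sum_dv^d(x^d)$, and let $\mathrm{Var}_t$ be the variance under the law
on $\mX$ proportional to $e^{tg}\nu\pi_l/\pi$. The oscillation of $g$ on $\mX$ is
at most $\sqrt{2\Delta}\,|v|$. By \eqref{eq:response}, the strict monotonicity of
the logarithm and \eqref{eq:theta},
\[
\e|v|^2<\sum_dv^d\cdot(\theta_k^d-\theta_l^d)
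=\int_0^1\mathrm{Var}_t(g)\,dt\le\frac\Delta2|v|^2 .
\]
\end{remark}

\section{Proper solutions for mixture models of categorical distributions}
\label{sec:categorical}

We return to general $S$ and general costs. The Euler characteristic is denoted by
$\chi$.

\begin{theorem}\label{thm:main}
Assume {\rm(H2)}.
\begin{itemize}
\item[(i)] If $K\le M$, then \eqref{eq:MFG} with $\e=0$ has a proper solution which
is a global maximizer of $\cL$.
\item[(ii)] Let $K\le M$, and let any two points of $\mX$ differ in at least two
coordinates. Then there is $\e_0>0$ such that \eqref{eq:MFG} has a proper solution
$z_\e$ for every $\e\in[0,\e_0]$. As $\e\to0$, $z_\e$ tends to a proper strict local
maximizer of $\cL$.
\item[(iii)] Let $K\le\rk(\nu)$, and let $Z$ be a connected component of the set of
global maximizers of $\cL$ with $\chi(Z)\ne0$, for instance an isolated maximizer.
Then there is $\e_0>0$ such that \eqref{eq:MFG} has a proper solution $z_\e$ for
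every $\e\in[0,\e_0]$, and $\operatorname{dist}(z_\e,Z)\to0$ as $\e\to0$.
\item[(iv)] Let $K=2$ and $D\ge2$. For Lebesgue almost every $\nu$, part (iii)
applies to every component $Z$. Proper solutions exist for all small $\e\ge0$ for
every $\nu$ in an open set of full measure.
\item[(v)] Let the costs be quadratic and let $\e>0$ be arbitrary. There is
$C=C(\e,S)$ such that, if $D\ge C\log(2N)$, then for all but a fraction $e^{-D/C}$
of the samples $(x_1,\dots,x_N)\in(\cS^D)^N$, system \eqref{eq:MFG} has a proper
solution for every $K\le N$.
\end{itemize}
\end{theorem}

The proof rests on four preliminary results. We call \emph{peak} a nonempty
compact semialgebraic set $Z\subset\cU$ such that $\cL$ is equal to a constant $m$
on $Z$, and $\cL<m$ on $O\setminus Z$ for some neighbourhood $O$ of $Z$. A peak may
meet the boundary of $\cD$, and no condition is put on the Hessian of $\cL$. We
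write $\Psi_\e^{\nu'}$ for the map $\Psi_\e$ built from the data $\nu'$.

\begin{proposition}\label{prop:peak}
Assume {\rm(H2)} and let $Z$ be a peak. Every neighbourhood of $Z$ contains a
compact neighbourhood $A\subset\cU$ of $Z$ with the following property. There is
$\eta>0$ such that $\Psi_\e^{\nu'}(A)\subset A$ whenever $0\le\e\le\eta$,
$|\nu'-\nu|\le\eta$ and $\nu'$ has support $\mX$. If $\chi(Z)\ne0$, each of these
maps has a fixed point in $A$.
\end{proposition}

\begin{proof}
Choose an open set $O\supset Z$ so small that $\overline O$ lies in $\cU$ and in the
given neighbourhood, that $\cL<m$ on $\overline O\setminus Z$, and that there is a
retraction $\rho:\overline O\to Z$. The compact sets
$A_\delta=\{z\in\overline O:\cL(z)\ge m-\delta\}$ decrease to $Z$ as
$\delta\downarrow0$. By Lemma \ref{lem:EM}(b), $\Psi_0$ is the identity on $Z$, and
$\cL$ takes finitely many values on the fixed points. So we can fix $\delta>0$ such
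that $A_\delta\cup\Psi_0(A_\delta)\subset O$ and $A_\delta\setminus Z$ contains no
fixed point.

By Lemma \ref{lem:EM}(a), $\cL\circ\Psi_0>m-\delta$ on $A_\delta$. Hence
$\Psi_0(A_\delta)$ is a compact subset of $\inte A_\delta$. Taking a subcomplex of a
fine triangulation of $\cD$, we find a compact polyhedron $A$ with
\[
Z\subset\Psi_0(A_\delta)\subset\inte A\subset A\subset A_\delta .
\]
By Lemma \ref{lem:graph}, $\Psi_\e^{\nu'}\to\Psi_0$ uniformly on $A$ as
$(\e,\nu')\to(0,\nu)$. Since $\cD$ is convex, for small $\eta$ the segment from
$\Psi_0(z)$ to $\Psi_\e^{\nu'}(z)$ lies in $A$ for all $z\in A$. Thus
$\Psi_\e^{\nu'}$ maps $A$ into itself and is homotopic to $\Psi_0$ as a self-map of
$A$.

The Lefschetz theorem \cite[Theorem 2C.3]{Hat} states that a continuous self-map of
a compact polyhedron has a fixed point if the alternating sum of its traces on
rational homology is not zero. It remains to show that for $\Psi_0|_A$ this sum is
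$\chi(Z)$.

For each $\delta'>0$, the function $\cL\circ\Psi_0-\cL$ has a positive lower bound
on the compact set $A\cap\{\cL\le m-\delta'\}$. Hence
$\Psi_0^n(A)\subset A_{\delta'}$ for large $n$, that is, the iterates approach $Z$
uniformly. For large $n$, the segment from $\Psi_0^n(z)$ to $\rho(\Psi_0^n(z))$
therefore lies in $A$ for all $z\in A$, and $\Psi_0^n$ is homotopic to a map into
$Z$. Because $Z$ is a retract of $A$, $H_j(Z;\mathbb Q)$ embeds in
$H_j(A;\mathbb Q)$. The map induced by $\Psi_0$ is the identity on this subspace
and, by the homotopy just found, is nilpotent on the quotient. Its trace is thus
$\dim H_j(Z;\mathbb Q)$, as required.
\end{proof}

To construct a peak for every $K\le M$ we use mixtures of Dirac masses and one
product distribution. They are related to the quasi-independence models of
\cite{Goo}.

\begin{lemma}\label{lem:separated}
Let $K\le M$, and let any two points of $\mX$ differ in at least two coordinates.
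Then $\cL$ has a proper strict local maximizer.
\end{lemma}

\begin{proof}
For $K=1$ the product of the marginals $\nu^d$ is the unique maximizer, so let
$K\ge2$. A product distribution supported in $\mX$ is a Dirac mass, hence
$\rk(\nu)=M$. Let $\cD'\subset\cD$ be the compact set where
$\pi_k=\delta_{y_k}$ for all $k<K$, with arbitrary $y_k\in\cS^D$. Let $z$ maximize
$\cL$ on $\cD'$.

\emph{Step 1: $z$ is proper.} If a weight vanishes or two components coincide, then
$\pi$ is a mixture of one product and at most $K-2$ Dirac masses. Then
$(1-t)\pi+t\delta_x$ is represented in $\cD'$, and we reach a contradiction as in
Lemma \ref{lem:EM}(c). As there, $\pi_k(\mX)>0$ for all $k$. So $z\in\cU$ is proper
and $Y=\{y_1,\dots,y_{K-1}\}\subset\mX$. Optimality in the weights and
\eqref{eq:gradient} give $\beta=\alpha$. For $k<K$ this reads
$\pi(y_k)=\nu(y_k)$.

\emph{Step 2: $z$ is a strict local maximizer on $\cD'$.} Let $z'$ be another
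maximizer with the same $y_1,\dots,y_{K-1}$, and put $q=\alpha_K\pi_K$ and
$q'=\alpha'_K\pi'_K$. By Step 1,
\[
\sqrt{\pi\pi'}=\sqrt{qq'}
+\sum_{k<K}\Big(\nu(y_k)-\sqrt{q(y_k)q'(y_k)}\Big)\delta_{y_k}.
\]
The coefficients are nonnegative and $\sqrt{qq'}$ is a product measure. Let
$\tau\in(0,1]$ be the total mass of $\sqrt{\pi\pi'}$. Then $\sqrt{\pi\pi'}/\tau$ is
represented in $\cD'$ and has log-likelihood $\cL(z)-\log\tau$. Hence $\tau=1$, and
the equality case of the Cauchy--Schwarz inequality gives $\pi=\pi'$. So $q=q'$
outside $Y$.

Pick $x\in\mX\setminus Y$. Then $q(x)>0$, and the points which differ from $x$ in
one coordinate lie outside $\mX$, hence outside $Y$. A product measure which is
positive at $x$ is determined by its values at $x$ and at these points. Thus $q=q'$
and $z=z'$. The points of $\cD'$ near $z$ have the same $y_k$, so the claim
follows.

\emph{Step 3: $z$ is a strict local maximizer on $\cD$.} For $\tilde z$ near $z$, let
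$\hat z\in\cD'$ be obtained by replacing $\tilde\pi_k$ with $\delta_{y_k}$ for all
$k<K$. Put $s_k=\sum_d(1-\tilde\pi_k^d(y_k^d))$ and $s=\sum_{k<K}s_k$. Then
$\tilde\pi_k(y_k)=1-s_k+O(s^2)$. By the assumption on $\mX$, we also have
$\tilde\pi_k(x)\le s^2$ for $x\in\mX\setminus\{y_k\}$. Uniformly near $z$, it follows
that
\[
\cL(\tilde z)=\cL(\hat z)
-\sum_{k<K}\frac{\nu(y_k)\tilde\alpha_k}{\hat\pi(y_k)}\,s_k+O(s^2)
\le\cL(\hat z)-\frac s2\min_k\alpha_k .
\]
If $s>0$, this is less than $\cL(z)$. If $s=0$, Step 2 applies.
\end{proof}

The moment computation in the next lemma is classical for two latent classes; see
\cite{ARSZ} for the geometry of this model.

\begin{lemma}\label{lem:two}
Let $K=2$ and $D\ge2$. For almost every $\nu$ we have $\mX=\cS^D$ and
$\rk(\nu)\ge2$, and the set of global maximizers of $\cL$ has two connected
components, both contractible.
\end{lemma}

\begin{proof}
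The first two properties fail only on a null set. The function
$\nu\mapsto\max_z\sum_x\nu(x)\log\pi(x)$ is finite, convex and positively
homogeneous on the open positive orthant. It is therefore differentiable at almost
every point of the simplex. For every maximizer, $\log\pi$ is a subgradient. So,
for almost every $\nu$, the maximizers are exactly the representations of a single
distribution $\pi^*$. They are all proper by Lemma \ref{lem:EM}(c). In particular
$\pi^*$ is not a product.

Let $m^d$ be the marginals of $\pi^*$. A representation is described by
$t=\sqrt{\alpha_2/\alpha_1}$ and $v^d=\sqrt{\alpha_1\alpha_2}\,(\pi_1^d-\pi_2^d)$,
through
\[
\pi_1^d=m^d+tv^d,\qquad \pi_2^d=m^d-t^{-1}v^d .
\]
Under $\pi^*$, the second and third mixed moments of the vectors $T_{x^d}-m^d$, for
distinct coordinates, are
\[
v^d\otimes v^{d'}\qquad\text{and}\qquad
(t-t^{-1})\,v^d\otimes v^{d'}\otimes v^{d''}.
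\]
The set $I=\{d:v^d\neq0\}$ has at least two elements, since $\pi^*$ is not a
product. It is therefore determined by the second moments.

If $|I|\ge3$, the second moments determine $(v^d)_d$ up to a common sign, and the
third moments then determine $t$. There are exactly two representations.

If $I=\{d,d'\}$, the mixture depends only on the marginals and on
$v^d\otimes v^{d'}$. Fix one representation, with vectors $v_0^d,v_0^{d'}$. All the
representations are given by $(v^d,v^{d'})=\pm(sv_0^d,s^{-1}v_0^{d'})$ with
$s,t>0$, subject to the nonnegativity of the components. For each sign, this
constraint consists of upper bounds on $st$, $s/t$, $t/s$ and $1/(st)$. It defines
a nonempty compact convex set in the variables $(\log s,\log t)$.
\end{proof}

The last preliminary result is an explicit criterion, valid for each $\e>0$, for a
given clustering of a sample to come from a solution.

\begin{proposition}\label{prop:margin}
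Let the costs be quadratic and $\e>0$. Let $C_1,\dots,C_K$ be a partition of
$\{1,\dots,N\}$ into nonempty classes. Let $\bar\theta_k^d$ be the empirical
distribution of $(x_n^d)_{n\in C_k}$, and let $\bar\pi_k$ be the product of the
$\bar\pi_k^d=R_\e(\bar\theta_k^d)$. Suppose that
\begin{equation}\label{eq:margin}
\frac{\bar\pi_k(x_n)}{\bar\pi_l(x_n)}\ge\Lambda:=60N^2\Big(1+\frac D\e\Big)
\qquad\text{whenever }n\in C_k,\ l\ne k .
\end{equation}
Then \eqref{eq:MFG} has a proper solution with $\gamma_k(x_n)\ge\frac34$ for all $k$
and all $n\in C_k$.
\end{proposition}

\begin{proof}
Let $\eta=(4N(1+D/\e))^{-1}$. Let $G$ be the compact convex set of $N\times K$
stochastic matrices $(g_{nk})$ with $g_{nk}\ge1-\eta$ for $n\in C_k$. For $g\in G$
put
\[
\alpha_k=\frac1N\sum_ng_{nk}\ge\frac1{2N},\qquad
\theta_k^d=\frac{\sum_ng_{nk}T_{x_n^d}}{\sum_ng_{nk}},\qquad
\pi_k^d=R_\e(\theta_k^d),
\]
and let $g'_{nk}=\gamma_k(x_n)$ be the responsibilities of this mixture.

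The $k$-th column of $g$ is within $N\eta$ of the indicator of $C_k$ in the $\ell^1$
norm. After normalization the two vectors are within $2N\eta$, so
$|\theta_k^d-\bar\theta_k^d|\le2N\eta$. Lemma \ref{lem:quadratic} gives
$|\log\pi_k-\log\bar\pi_k|\le4DN\eta/\e\le1$. Thus
$\pi_l(x_n)\le e^2\Lambda^{-1}\pi_k(x_n)$ for $n\in C_k$ and $l\ne k$. In particular
the components are distinct. Since $8e^2<60$,
\[
1-g'_{nk}\le\sum_{l\ne k}\frac{\alpha_l\pi_l(x_n)}{\alpha_k\pi_k(x_n)}
\le\frac{2Ne^2}{\Lambda}\le\eta .
\]
So the continuous map $g\mapsto g'$ sends $G$ into itself. A fixed point, which
exists by Brouwer's theorem, gives the required solution.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) For $K\le\rk(\nu)$ use Lemma \ref{lem:EM}(b),(c). Let $\rk(\nu)<K\le M$. A
representation of $\nu$ with $\rk(\nu)$ components has positive weights and distinct
components. They are not all Dirac masses, so some $\pi_k^d$ is not a vertex of
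$\mS$. Write it as the average of $K-\rk(\nu)+1$ distinct nearby vectors of $\mS$,
and split the $k$-th component accordingly. We obtain a proper point with
$\pi=\nu$. It is a global maximizer, hence a solution.

(ii), (iii) In case (ii), let $Z$ be the point given by Lemma \ref{lem:separated}.
In case (iii), the set of global maximizers is compact and semialgebraic by Lemma
\ref{lem:EM}(b),(c), so it has finitely many components. In both cases $Z$ is a peak
consisting of proper points, and $\chi(Z)\ne0$. The proper points form an open set.
By Proposition \ref{prop:peak}, every neighbourhood of $Z$ contains a proper
solution for all sufficiently small $\e\ge0$. This gives both the existence and the
convergence.

(iv) The first claim is Lemma \ref{lem:two}. For each $\nu$ as in that lemma,
Proposition \ref{prop:peak} gives proper solutions for all small $\e$ and all $\nu'$
in an open neighbourhood of $\nu$. Take the union of these neighbourhoods.

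(v) Draw all the $x_n^d$ independently and uniformly in $\cS$. For $K\le N$ take
$C_k=\{k\}$ for $k<K$, and $C_K=\{K,\dots,N\}$. Fix $n\in C_k$ and $l\ne k$. The
variables
\[
\xi_d=\log\bar\pi_k^d(x_n^d)-\log\bar\pi_l^d(x_n^d),\qquad d=1,\dots,D,
\]
are independent and identically distributed. Since $R_\e$ is positive and
continuous, $|\xi_d|\le b$ for some $b=b(\e,S)$. The points of $C_k$ are
exchangeable, and $x_n^d$ is independent of $\bar\pi_l^d$. Hence
\[
\mathbb E\,\xi_d=\mathbb E\sum_i\bar\theta_k^d(i)\log\bar\pi_k^d(i)
-\mathbb E\,\frac1S\sum_i\log\bar\pi_l^d(i).
\]
For $p=R_\e(\theta)$, Jensen's inequality and \eqref{eq:response} give
\[
\frac1S\sum_i\log p(i)\le-\log S\le\sum_ip(i)\log p(i)+\e|u(p)|^2
=\sum_i\theta(i)\log p(i).
\]
Both inequalities are strict unless $p$, and hence $\theta$, is uniform. One of
$C_k$, $C_l$ is a singleton, and its empirical distributions are vertices of $\mS$.
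Thus $\mathbb E\,\xi_d\ge c_0$ for some $c_0=c_0(\e,S)>0$.

By Hoeffding's inequality, $\sum_d\xi_d<c_0D/2$ has probability at most
$\exp(-c_0^2D/(8b^2))$. There are at most $N^3$ triples $(K,n,l)$. If $C$ is large
and $D\ge C\log(2N)$, then $N^3\exp(-c_0^2D/(8b^2))\le e^{-D/C}$ and
$c_0D/2\ge\log\Lambda$. So \eqref{eq:margin} holds for all $K\le N$ with probability
at least $1-e^{-D/C}$.
\end{proof}

We now consider the limit $\e\to0$ of arbitrary solutions, under the weaker
assumption (H1). The positive function $\kappa$, which depends only on the costs and
on $S$, is defined in Lemma \ref{lem:graph}.

\begin{theorem}\label{thm:limit}
Assume {\rm(H1)}. Then \eqref{eq:MFG} has a solution for all $\e\ge0$, all $K$ and
all $\nu$. Every solution with $0\le\e\le1$ satisfies
\begin{equation}\label{eq:lower}
\pi(x)\ge\nu(x)\,\kappa(\nu(x))^D>0\qquad\text{for all }x\in\mX .
\end{equation}
Every sequence of solutions with $\e\to0$ has a subsequence along which
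$(V_k^d,\lambda_k^d,\pi_k^d,\alpha_k,\theta_k^d)$ converges for all $k,d$. The limit
satisfies \eqref{eq:theta} for every $k$, and its populations of positive weight form
a solution of \eqref{eq:MFG} with $\e=0$.
\end{theorem}

\begin{proof}
Choose $p^d\in B_\e(\nu^d)$. The product of the $p^d$ is positive on $\mX$, and so it
gives a collapsed solution.

Given a solution and $x\in\mX$, choose $k$ with $\pi_k(x)\ge\pi(x)$. By
\eqref{eq:theta},
\[
\nu(x)\le\nu(x)\frac{\pi_k(x)}{\pi(x)}\le\theta_k^d(x^d)\le1\qquad\text{for all }d.
\]
It follows that $\pi_k(x)\ge\kappa(\nu(x))^D$ and $\pi(x)\ge\nu(x)\pi_k(x)$, which
proves \eqref{eq:lower}.

By compactness, $(\alpha_k,\pi_k^d,\theta_k^d)$ converges along a subsequence. So do
$V_k^d$ and $\lambda_k^d$, by Lemma \ref{lem:single}. The bound \eqref{eq:lower}
allows us to pass to the limit in \eqref{eq:theta}, and Lemma \ref{lem:graph} gives
$\pi_k^d\in B_0(\theta_k^d)$. Summing \eqref{eq:theta} over $i$ and multiplying by
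$\alpha_k$, we get $\beta_k=\alpha_k$. When $\alpha_k>0$, \eqref{eq:theta} then agrees
with \eqref{eq:resp}. Hence the populations of positive weight satisfy
\eqref{eq:reduced}.
\end{proof}

\begin{remark}
If $pc(p)$ is strictly convex, then $B_0$ is single-valued, and the case $K=1$ shows
that {\rm(H1)} is also necessary for existence at $\e=0$ for all $K$ and $\nu$. The
factor $\frac12$ in the cost $F$ of \eqref{eq:quadratic} matters here. If the cost
$F(i,\theta)=|\theta-T_i|^2$ of \cite[Section 5]{ACCD} is read with the Euclidean
norm, then $B_0(\theta)$ is the projection of $2\theta$ onto $\mS$. It sends
$(\frac15,\frac45)$ to $(0,1)$, and {\rm(H1)} fails.
\end{remark}

\begin{remark}
Proposition \ref{prop:peak} also gives a consistency statement. Assume {\rm(H2)}, and
let the data be drawn independently from a mixture whose parameter $z^*$ is proper and
isolated among its representations. Then $\{z^*\}$ is a peak for the true law. So, for
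every neighbourhood $O$ of $z^*$, there is $\e_0>0$ such that, almost surely, for all
large $N$ and all $\e\le\e_0$, the system has a proper solution in $O$.
\end{remark}

\begin{remark}
By Theorem \ref{thm:collapse}(i), part (ii) of Theorem \ref{thm:main} cannot hold for
all $\e$. It also fails, for every $\e>0$, for two Bernoulli points which differ in one
coordinate. The solutions constructed in (ii) and (v) attach $K-1$ populations to single
data points, and need not have nearly maximal likelihood, unlike those in (iii). We do
not know whether, for $K=2$, every $\nu$ which is not a product admits a proper solution
for all small $\e>0$.
\end{remark}

\section{The iterative algorithm and a counterexample}\label{sec:algorithm}

In this section the costs are quadratic. When its M-step is solved exactly, the
algorithm of \cite[Section 5]{ACCD} is the iteration $z^{(n+1)}=\Psi_\e(z^{(n)})$.

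Put $h(p)=\frac12|u(p)|^2$, so that $h'(p)v=\sum_iu_i(p)v(i)/p(i)$. For $\e>0$ a
solution has positive coordinates. By \eqref{eq:response} and \eqref{eq:gradient}, it
satisfies
\begin{equation}\label{eq:form}
\cL'(z)\dot z=\e\,\omega(z)\dot z,\qquad
\omega(z)\dot z:=\sum_{k,d}\alpha_k\,h'(\pi_k^d)\dot\pi_k^d,
\end{equation}
for every vector $\dot z=(\dot\alpha_k,\dot\pi_k^d)$ tangent to $\cD$. The form $\omega$
is not closed when $K\ge2$, so it may be positive along a whole closed curve. We
construct data whose maximum likelihood estimators form such curves. They come from
the Szeg\H{o} quadrature rules on the circle \cite{JNT}. Sets of representations with
the homotopy type of a circle were found for two-way tables in \cite{MSS}.

\begin{theorem}\label{thm:counter}
Let $S=3$, $D=4$ and $K=5$. There are a finite sample with $\rk(\nu)=5$, constants
$\delta,\e_0>0$ and a neighbourhood $A$ of the set of global maximizers of $\cL$ such
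that, for every $\e\in(0,\e_0]$:
\begin{itemize}
\item[(i)] every solution of \eqref{eq:MFG} satisfies $\cL(z)\le\max_{\cD}\cL-\delta$;
\item[(ii)] for every $z^{(0)}\in A$, the sequence $z^{(n+1)}=\Psi_\e(z^{(n)})$
satisfies $\inf_n|z^{(n+1)}-z^{(n)}|>0$, and so does not converge.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: a family of quadrature rules.} For small $a\ge0$, let $Q_a$ be the compact
set of $(\alpha,\phi)\in[0,1]^5\times(\R/2\pi\mathbb Z)^5$ such that
\begin{equation}\label{eq:quad}
\sum_k\alpha_k=1,\qquad\sum_k\alpha_ke^{\ii\phi_k}=a,\qquad
\sum_k\alpha_ke^{\ii j\phi_k}=0\quad(j=2,3,4).
\end{equation}
These nine real equations say that $\sum_k\alpha_k\delta_{\phi_k}$ and the probability
measure $\mu_a$ with density proportional to $1+2a\cos\phi$ agree on the trigonometric
polynomials of degree at most $4$. Their differential has rank nine wherever the weights
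are positive and the angles distinct, because a nonzero polynomial of this kind cannot
have five double zeros.

For $a=0$, the $5\times5$ matrix $(\sqrt{\alpha_k}e^{\ii j\phi_k})$, $0\le j\le4$, has
orthonormal rows, hence orthonormal columns. Up to relabelling, it follows that
$\alpha_k=\frac15$ and $\phi_k=t_k:=t+2\pi k/5$ for some $t$. At these points the kernel
of the differential is spanned by the rotation. Add the equation
$\sum_k(\phi_k-t_k)=0$. The implicit function theorem then gives a solution
$(\alpha,\phi)(t,a)$, smooth in both variables and periodic in $t$. By compactness and
local uniqueness, for small $a$ these solutions and their relabellings make up all of
$Q_a$, which is a compact smooth curve. We have
\[
\alpha_k=\frac15\Big(1+\frac{8a}5\cos t_k\Big)+O(a^2),\qquad
\phi_k=t_k-\frac{2a}5\sin t_k+O(a^2),
\]
with remainders of the same order for the derivatives in $t$. Indeed, the first order
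terms solve the linearized equations, because $\sum_k\sin t_k=0$ and, for $0\le j\le4$,
\[
\frac15\sum_k\Big(\frac85\cos t_k-\frac{2\ii j}5\sin t_k\Big)e^{\ii jt_k}
=\frac15\sum_k\Big(\frac{4-j}5e^{\ii(j+1)t_k}+\frac{4+j}5e^{\ii(j-1)t_k}\Big)
\]
is equal to $1$ for $j=1$ and to $0$ otherwise. Consequently
\begin{align*}
W(t)&:=\sum_k\alpha_k\,\partial_t\phi_k\cos\phi_k\\
&=\frac15\sum_k\Big(\cos t_k+\frac{6a}5\cos^2t_k+\frac{2a}5\sin^2t_k\Big)+O(a^2)
=\frac{4a}5+O(a^2).
\end{align*}
Fix a small rational $a\in(0,\frac12)$ for which $\min_tW(t)>0$.

\emph{Step 2: the data.} Let $p_0=(\frac14,\frac14,\frac12)$, $f_1=(1,-1,0)$ and
$f_2=(-1,-1,2)$. For a small rational $r>0$ put
\[
p(\phi)=p_0+r(f_1\cos\phi+f_2\sin\phi),\qquad
\nu=\int p(\phi)^{\otimes4}\,d\mu_a(\phi).
\]
The entries of $\nu$ are positive and rational, so $\nu$ is the empirical distribution of
a finite sample. Embed $Q_a$ in $\cD$ by $\pi_k^d=p(\phi_k)$, and call the image $Z$. By
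\eqref{eq:quad}, $\pi=\nu$ on $Z$.

Since $u(p_0)=\frac{\log2}3(-1,-1,2)$, we have $h'(p_0)f_1=0$ and
$h'(p_0)f_2=\frac{16}3\log2$. Therefore
$\frac{d}{d\phi}h(p(\phi))=\frac{16}3r\log2\,\cos\phi+O(r^2)$, and along $Z$
\begin{equation}\label{eq:drift}
\omega(z)\,\partial_tz=\tfrac{64}3\,r\log2\;W(t)+O(r^2)>0,
\end{equation}
once $r$ is fixed small enough.

\emph{Step 3: $Z$ is the set of global maximizers.} Since $\nu$ has a representation,
the maximizers are exactly its representations. In the basis $p_0,rf_1,rf_2$, a
probability vector has first coordinate $1$, and $p(\phi)=(1,\cos\phi,\sin\phi)$. The
span $E$ of the tensors $v(\phi)=p(\phi)^{\otimes2}$ is the five-dimensional space of
symmetric matrices $(m_{ij})_{0\le i,j\le2}$ with $m_{00}=m_{11}+m_{22}$.

Regard $\nu$ as a $9\times9$ matrix, with rows indexed by $(x^1,x^2)$ and columns by
$(x^3,x^4)$. It is equal to $\int vv^{\top}d\mu_a$, so its range is $E$. Hence
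$\rk(\nu)=5$, and in any representation with five components the tensors
$\pi_k^1\otimes\pi_k^2$ form a basis of $E$. The equations of $E$ give
$\pi_k^1=\pi_k^2=p(\phi_k)$ for some $\phi_k$. The same holds for every pair of
coordinates, so $\pi_k^d=p(\phi_k)$ for all $d$. The entries of $p(\phi)^{\otimes4}$
span the trigonometric polynomials of degree at most $4$. Therefore
$(\alpha,\phi)\in Q_a$.

\emph{Step 4: the kernel of $\cL''(z)$ at $z\in Z$ is the tangent line of $Z$.} Since
$\pi=\nu$ at $z$ and $\sum_x\pi(x)\equiv1$, we have
$\cL''(z)(\dot z,\dot z)=-\sum_x\dot\pi(x)^2/\nu(x)$, where $\dot\pi$ is the variation of
the mixture. Suppose that $\dot\pi=0$. Put $v_k=v(\phi_k)$, and let $\dot v_k$ and
$\dot w_k$ be the variations of $\pi_k^1\otimes\pi_k^2$ and $\pi_k^3\otimes\pi_k^4$. Then
\[
\sum_k\big(\dot\alpha_kv_kv_k^\top+\alpha_k\dot v_kv_k^\top
+\alpha_kv_k\dot w_k^\top\big)=0 .
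\]
Multiply on the left by any linear form vanishing on $E$. The $v_k$ are independent, so
we find
\[
\dot v_k=\dot\pi_k^1\otimes p(\phi_k)+p(\phi_k)\otimes\dot\pi_k^2\in E .
\]
The first coordinate of each $\dot\pi_k^d$ is zero. The symmetry of $\dot v_k$ then gives
$\dot\pi_k^1=\dot\pi_k^2$, and the equation $m_{00}=m_{11}+m_{22}$ shows that this vector
is a multiple of $p'(\phi_k)$. Using all the pairs of coordinates, we get
$\dot\pi_k^d=\dot\phi_kp'(\phi_k)$ with $\dot\phi_k$ independent of $d$. Now $\dot\pi=0$
is the linearization of \eqref{eq:quad}, whose solutions are the tangent vectors of
$Q_a$. Conversely, $\dot\pi=0$ along $Z$.

\emph{Step 5: conclusion.} If (i) holds for no $\delta,\e_0$, there are solutions $z_j$
with parameters $\e_j\downarrow0$ and $\operatorname{dist}(z_j,Z)\to0$. Let $\bar z_j$ be
a nearest point of $Z$, so that $\zeta_j=z_j-\bar z_j$ is normal to $Z$. Since
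$\cL'(\bar z_j)=0$, equation \eqref{eq:form} gives
\[
\e_j\,\omega(z_j)=\cL''(\bar z_j)\zeta_j+O(|\zeta_j|^2).
\]
By Step 4 and compactness, the Hessian is uniformly negative definite on the normal
spaces. Hence $|\zeta_j|=O(\e_j)$. Apply the identity to a unit tangent vector $\tau_j$ of
$Z$ at $\bar z_j$. The Hessian term vanishes, and we get $\omega(z_j)\tau_j=O(\e_j)$.
Passing to a subsequence, $\omega$ vanishes on a unit tangent vector of $Z$, contrary to
\eqref{eq:drift}. This proves (i).

By Step 3 and Lemma \ref{lem:EM}, $Z$ is a peak. Proposition \ref{prop:peak} gives a
compact neighbourhood $A\subset\{\cL>\max_{\cD}\cL-\delta\}$ of $Z$ which, after reducing
$\e_0$, is invariant under $\Psi_\e$ for all $\e\le\e_0$. By (i), for $\e\in(0,\e_0]$ the
continuous function $|\Psi_\e(z)-z|$ has no zero on $A$. Its minimum on $A$ is positive,
which proves (ii).
\end{proof}

\appendix
\section{The stationary MFG system for a single population}\label{sec:appendix}

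We fix $\theta\in\mS$ and $\e\ge0$, and consider the first two lines of \eqref{eq:MFG}
without the indices $k,d$. For $\e>0$, existence, uniqueness and positivity were proved
in \cite[Appendix A]{ACCD}. The system can in fact be solved directly, also for $\e=0$.

\begin{lemma}\label{lem:single}
The normalized Hamilton-Jacobi-Bellman equation has the unique solution
\[
V(i)=F(i,\theta)-\frac1S\sum_jF(j,\theta),\qquad\lambda=\min_{p\in\mS}J_\e(p,\theta).
\]
A vector $p\in\mS$ is invariant for some optimal matrix $P$ if and only if
$p\in B_\e(\theta)$.
\end{lemma}

\begin{proof}
The term $F(i,\theta)$ can be taken out of the minimum, and what remains does not depend
on $i$. So $V-F(\cdot,\theta)$ is constant, and the formulas follow by normalization and
substitution. The optimal matrices are those with all their rows in the convex set
$B_\e(\theta)$. An invariant vector is a convex combination of the rows, so it belongs to
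$B_\e(\theta)$. Conversely, $p\in B_\e(\theta)$ is invariant for the matrix with all rows
equal to $p$.
\end{proof}

\begin{lemma}\label{lem:graph}
The set $\Gamma=\{(\e,\theta,p):\e\ge0,\ \theta\in\mS,\ p\in B_\e(\theta)\}$ is closed.
For $\e>0$, $B_\e(\theta)$ is a single positive vector $R_\e(\theta)$, continuous in
$\theta$. Under {\rm(H1)},
\[
\kappa(t):=\min\{p(i):\ (\e,\theta,p)\in\Gamma,\ \e\le1,\ i\in\cS,\ \theta(i)\ge t\}>0
\]
for all $t\in(0,1]$. Under {\rm(H2)}, $R_\e(\theta)\to\theta$ uniformly on $\mS$ as
$\e\to0$.
\end{lemma}

\begin{proof}
The set $\Gamma$ is closed because $J_\e(p,\theta)$ is jointly continuous. For $\e>0$,
$J_\e$ is strictly convex in $p$, and at a boundary point its derivative towards the
barycentre of $\mS$ is $-\infty$. So the minimizer is unique and positive. It is
continuous since $\Gamma$ is closed. Under (H1), $\kappa(t)$ is the minimum of a positive
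continuous function on a compact set. Under (H2), if $\e_j\to0$ and $\theta_j\to\theta$,
every limit point of $R_{\e_j}(\theta_j)$ lies in $B_0(\theta)=\{\theta\}$. This gives the
uniform convergence.
\end{proof}

\begin{lemma}\label{lem:quadratic}
For the quadratic costs and $\e>0$, the vector $R_\e(\theta)$ is characterized by
\eqref{eq:response}, and
\[
|\log R_\e(\theta)(i)-\log R_\e(\theta')(i)|\le\frac2\e|\theta-\theta'|
\qquad\text{for all }i\in\cS .
\]
\end{lemma}

\begin{proof}
Up to terms independent of $p$, we have
$J_\e=\frac12|p-\theta|^2+\e\sum_ip(i)\log p(i)$. The minimizer is characterized by the
fact that $p(i)-\theta(i)+\e\log p(i)$ does not depend on $i$. Averaging over $i$
identifies the constant and gives \eqref{eq:response}.

Let $p=R_\e(\theta)$ and $p'=R_\e(\theta')$. Since
\[
(u(p)-u(p'))\cdot(p-p')=(\log p-\log p')\cdot(p-p')\ge0,
\]
equation \eqref{eq:response} yields $\e|u(p)-u(p')|\le|\theta-\theta'|$. The estimate
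follows from $\log p(i)=u_i(p)-\log\sum_je^{u_j(p)}$.
\end{proof}

\end{document}
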